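# Learning Deep Rectified Gaussian Belief Networks with Well-Conditioned Weights in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study belief networks with ReLU units, independent Gaussian noise in every hidden unit, and Gaussian output noise with an unknown sparse precision matrix. For every fixed depth we give a polynomial-time algorithm that recovers the depth, the widths, all weights and biases, and the precision matrix from the outputs alone, at the rate $n^{-1/2}$. The weights may be dense and need not be random. We assume that the hidden weight matrices have singular values bounded above and below and leverage scores bounded away from one, and that the hidden units have bounded means. The output layer must satisfy a rank condition with inverse polynomial margin, and its graph must have bounded degree. The exponent of the running time depends on the depth and on these bounds. The algorithm uses only moments whose order is bounded independently of the widths.

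**Keywords:** Gaussian belief networks, graphical models, layer-wise learning, cumulants, Fisher information.

## 1 Formulation

We observe $n$ independent copies of a vector $X\in\mathbb R^p$. Its coordinates share a hidden nonlinear network, and their residuals follow a sparse Gaussian graphical model. The aim is to recover both structures. With $H_0=X$, the model is

$$
\begin{aligned}
H_l&=\nu_l+B_{l+1}(Y_{l+1}-\mu_{l+1})+F_l,\qquad 0\le l<L,\\
H_L&=\nu_L+F_L,\\
Y_l&=\varphi(H_l),\qquad \mu_l=\mathbb EY_l,\qquad 1\le l\le L.
\end{aligned}\tag{1.1}
$$

Here $L\ge1$, the map $\varphi(h)=\max(h,0)$ acts coordinatewise, and the $F_l\sim\mathcal N_{p_l}(0,\Sigma_l)$ are independent. Subtracting $\mu_{l+1}$ only reparametrizes the biases, so that $\nu_l=\mathbb EH_l$.

The hidden covariances $\Sigma_1,\dots,\Sigma_L$ are diagonal. Positive rescaling of hidden units is a symmetry of the model, which we remove by normalizing these covariances to $I$. The output covariance $\Sigma_x=\Sigma_0$ has a sparse inverse $\Omega_x$, whose support is the graph. We write $\theta=(\nu_0,\dots,\nu_L,B_1,\dots,B_L)$.

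For diagonal $\Sigma_x$ this is the rectified belief network of Hinton and Ghahramani (1997) and Frey and Hinton (1999). The version with sparse $\Omega_x$ comes from the manuscript that motivates this work (Anonymous, n.d.). That manuscript fits a penalized variational bound one layer at a time, following Bengio et al. (2007), and studies the excess risk of a global minimizer. It leaves open whether any efficient procedure finds the true network and graph.

Earlier efficient algorithms for deep generative networks require random sparse weights (Arora et al., 2014), or sparse activations together with an observed image of each layer (Allen-Zhu and Li, 2021). Wu et al. (2019) learn a single noiseless ReLU layer, and relate a second layer to nonnegative matrix factorization. For unrestricted ReLU generators, one hidden layer is already hard for statistical query algorithms (Chen et al., 2022). Kivva et al. (2022) and Lee and Gu (2025) prove identifiability of other deep models, without polynomial-time recovery guarantees. Chandrasekaran et al. (2012) recover a sparse graph when the latent variables are Gaussian and act linearly.

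We prove that (1.1) can be learned in polynomial time at every fixed depth and graph degree, under Conditions 1 and 2 below. These ask for well-conditioned hidden layers of geometrically decreasing width, bounded hidden means, and a nondegenerate output layer. To our knowledge this is the first polynomial-time guarantee for this model with dense, deterministic weights at any fixed depth. We do not optimize the exponent or make it explicit.

### 1.1 Objective function

Let $\kappa(U_1,\dots,U_r)$ be the joint cumulant tensor of $r$ random vectors. Put $\kappa_r(X)=\kappa(X,\dots,X)$ and $\mathbf c_D(X)=(\kappa_1(X),\dots,\kappa_D(X))$. In place of a variational bound, we match $\mathbf c_D(X)$ to an empirical estimate $\hat{\mathbf c}$, for a constant $D$.

We write $|\cdot|$ for the Euclidean norm of any array and $\|\cdot\|$ for the operator norm. A *flattening* of a tensor is the matrix obtained by splitting its modes into two nonempty groups. For a tensor $T$ of order at least two, let $\|T\|_\diamond$ be the largest operator norm of a flattening. For a vector, let it be the largest absolute entry. For a list such as $\theta$ or $\mathbf c_D$, take the maximum over the list. Always $\|T\|_\diamond\le|T|$.

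The moment equations are nonlinear, and we solve them in three steps.

**Output step:** Find the column space of $B_1$ from cumulants of order at least three, and solve for $\Omega_x$. As in noisy independent component analysis (Arora et al., 2012), these cumulants are unaffected by Gaussian noise.

**Greedy step:** Recover one layer, and convert its cumulants into those of the layer above. The units correspond to the facets of a cone, as in Ge and Zou (2015). We locate the facets through the affine vector fields along which the Fisher information stays bounded.

**Joint step:** Remove the bias of the greedy step by a Gauss–Newton iteration on simulated moments, in the spirit of McFadden (1989).

With moments of bounded order, the greedy step reaches only a small constant error in $\|\cdot\|_\diamond$. Its Euclidean error may grow with the widths. We show that errors in $\|\cdot\|_\diamond$ pass from layer to layer with no dimension factor, and that the joint step converges on a $\diamond$-ball of constant radius.

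## 2 Theoretical properties

Fix $\Lambda\ge2$ and an upper bound $L_0$ on the depth. Positive constants $c,C$ depend only on $(\Lambda,L_0)$ and may change from line to line. Subscripts indicate further dependence. No constant depends on a width. Running time counts real arithmetic operations and Gaussian draws.

**Condition 1 (for layer $l$).** We have $\|\nu_l\|_\diamond\le\Lambda$, and $\Sigma_l$ is diagonal with entries in $[1/\Lambda,\Lambda]$. If $l<L$, then $B_{l+1}$ has full column rank and singular values in $[1/\Lambda,\Lambda]$. Moreover, the orthogonal projector $\Pi$ onto $\operatorname{col}(B_{l+1})^\perp$ satisfies $\Pi_{jj}\ge1/\Lambda$ for all $j$.

The last requirement bounds the leverage scores, and implies $p_{l+1}\le(1-1/\Lambda)p_l$. Call a network *regular* if Condition 1 holds for all $0\le l\le L$. Regularity survives, with a larger $\Lambda$, under small $\diamond$-perturbations of $\theta$ and under rescaling of units by factors in $[c,C]$.

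**Theorem 2.1.** *There are $D,\delta,C$ and a randomized algorithm, depending only on $(\Lambda,L_0)$, with the following property. Let the network be regular with all $\Sigma_l=I$, and let $\|\hat{\mathbf c}-\mathbf c_D(X)\|_\diamond\le\delta$. Given $\hat{\mathbf c}$ and $\varepsilon,\beta\in(0,1/2)$, the algorithm runs in time $(p/\varepsilon)^C\log(1/\beta)$. With probability at least $1-\beta$ it returns the depth, the widths and an estimate satisfying*

$$|\hat\theta-\theta|\le C\,|\hat{\mathbf c}-\mathbf c_D(X)|+\varepsilon,$$

*up to permutations of the units within hidden layers.*

In particular, moments of bounded order identify these networks. The output layer can be much more general.

**Condition 2.** Every row of $\Omega_x$ has at most $d$ nonzero entries. For some $\gamma\in(0,1/2]$, the quantities $|\nu_0|,\|B_1\|,\|\Sigma_x\|,\|\Omega_x\|$ are at most $1/\gamma$. Further,

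$$|B_1a+\Sigma_xx|\ge\gamma\,(|a|^2+|x|^2)^{1/2}$$

for all $a$, and all $x$ with at most $2d-1$ nonzero entries.

Once $p\ge p_1+2d-1$, this inequality holds with some $\gamma>0$ for almost every $B_1$.

**Theorem 2.2.** *Let the hidden layers satisfy Condition 1 with $\Sigma_l=I$, and let Condition 2 hold. There is an algorithm that takes $d$, $\gamma$, numbers $\varepsilon,\beta\in(0,1/2)$ and*

$$n=\lceil(p/\gamma)^{C}\,\varepsilon^{-2}\log(1/\beta)\rceil$$

*samples, and runs in time $p^d(p/(\gamma\varepsilon))^{C'}\log(1/\beta)$. Here $C,C'$ depend only on $(\Lambda,L_0)$. With probability at least $1-\beta$ it returns the depth, the widths and estimates such that*

$$|\hat\theta-\theta|+|\hat\Omega_x-\Omega_x|\le\varepsilon$$

*up to permutations within hidden layers, and the fitted law of $X$ is within $\varepsilon$ of the true law in total variation. If the nonzero entries of $\Omega_x$ exceed $2\varepsilon$ in absolute value, thresholding $\hat\Omega_x$ at $\varepsilon$ gives the exact graph.*

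*Proof of Theorem 2.1.* Part I develops bounds on cumulants, and Part II studies one rectified layer. Parts III and IV analyze the greedy and joint steps.

### Part I: Bounds free of the dimension

The Wick product ${:}U_1\cdots U_r{:}$ is the coefficient of $t_1\otimes\dots\otimes t_r$ in the formal series $e^{\sum t_i\cdot U_i}/\mathbb Ee^{\sum t_i\cdot U_i}$. We write ${:}Z^r{:}$ when all arguments equal $Z$. For $r\ge1$ it has mean zero, and differentiating in an argument deletes that argument. Comparing coefficients gives the standard identities (Giraitis and Surgailis, 1986)

$$\mathbb E[{:}U_1\cdots U_r{:}\,S]=\kappa(U_1,\dots,U_r,S),\tag{2.1}$$

$$\mathbb E[{:}U_1\cdots U_a{:}\otimes{:}U_{a+1}\cdots U_r{:}]=\sum_\pi\bigotimes_{I\in\pi}\kappa(U_i:i\in I),\tag{2.2}$$

$$P(Z)=\sum_{r\ge0}\frac1{r!}\langle\mathbb E\nabla^rP(Z),{:}Z^r{:}\rangle\quad\text{for polynomials }P.\tag{2.3}$$

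In (2.2), $\pi$ runs over the partitions whose blocks all meet both groups. Viewed as a matrix between the groups, each term is a Kronecker product of flattenings.

A dot denotes the derivative at $t=0$ along a curve of laws. The curve has *score* $S$ if $\frac{d}{dt}\mathbb Ef=\mathbb E[fS]$ for all $f$ of polynomial growth. For fixed functions $U_i$ we then have

$$\dot\kappa(U_1,\dots,U_r)=\kappa(U_1,\dots,U_r,S).\tag{2.4}$$

We use the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^s}\le C_s\|\,|\nabla f|\,\|_{L^s}$ for $s\ge2$ (Pisier, 1986). The next lemma iterates it along Wick products, a device also used by Liu and Li (2022).

**Lemma 2.3.** *Let $V_1,\dots,V_r$ be $C$-Lipschitz functions of one standard Gaussian vector. Let $U_i=\psi_i(V_i)$ coordinatewise, where $\psi_i$ is continuous and piecewise $C^1$, with derivative of polynomial growth. Put $\lambda_i=\max_j\|\psi_i'(V_{ij})\|_{L^{2r}}$. Then, for every tensor $T$,*

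$$\|\langle T,{:}U_1\cdots U_r{:}\rangle\|_{L^2}\le C_r|T|\prod_i\lambda_i .$$

*If $r\ge2$, also $\|\kappa(U_1,\dots,U_r)\|_\diamond\le C_r\prod_i\lambda_i$.*

*Proof of Lemma 2.3.* We prove the first bound for any $k$ of the arguments, in $L^{2r/k}$, by induction on $k$. The case $k=0$ is trivial. For $k\ge1$ the variable is centered, and its gradient is

$$\sum_i(\nabla V_i)^T\big(\psi_i'(V_{ij})\,w_{ij}\big)_j .$$

Here $w_{ij}$ pairs the $j$th slice of $T$ in mode $i$ with the Wick product of the other $k-1$ arguments. By the Minkowski and Hölder inequalities, the length of the $i$th term has $L^{2r/k}$ norm at most

$$C\lambda_i\Big(\sum_j\|w_{ij}\|^2_{L^{2r/(k-1)}}\Big)^{1/2}.$$

Apply the induction hypothesis to each slice, and then the Poincaré inequality.

For the second bound, fix a split of the modes. By Cauchy–Schwarz, the left side of (2.2) has operator norm at most $C_r\prod\lambda_i$. One term on the right is the required flattening. The other terms obey the same bound by induction on $r$. □

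Label each mode of tensors $T^{(1)},\dots,T^{(m)}$ by one of the indices $j_1,\dots,j_s$, using all of them, and multiply the corresponding entries. This defines a tensor $T$ of order $s$. Call it a *connected product* if, for every split of the labels into two nonempty sets, some factor uses labels from both.

**Lemma 2.4.** *A connected product satisfies*

$$\|T\|_\diamond\le\prod_a\|T^{(a)}\|_\diamond,\qquad |T|\le|T^{(1)}|\prod_{a>1}\|T^{(a)}\|_\diamond.$$

*Proof of Lemma 2.4.* Repeating a label within a factor passes to submatrices or to single entries, so it increases neither norm. Starting from $T^{(1)}$, order the factors so that each shares a label with an earlier one. It then suffices to treat two factors $P,Q$ with a common label.

For fixed values of the common labels, the squared entries of $Q$ sum to at most $\|Q\|_\diamond^2$. This proves the second bound.

The first bound is clear for $s=1$. Otherwise fix a split. If both factors have labels on both sides, the flattening of $T$ is a submatrix of the Kronecker product of their flattenings. If instead $Q$, say, lies entirely on the row side, then $P$ has labels on both sides. The flattening of $T$ is then the flattening of $P$ multiplied on the left by a matrix whose columns have disjoint supports and lengths at most $\|Q\|_\diamond$. □

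Call a map *tame* if it is a fixed linear combination of connected products of its arguments, identity matrices and all-ones vectors. By Lemma 2.4, a tame map is Lipschitz on $\diamond$-bounded sets, in each of the two norms, with a constant free of the dimension.

Let $T^\circ$ be $T$ with all entries having a repeated index set to zero. Expanding $\prod_{a<b}(1-\mathbb 1\{j_a=j_b\})$ shows that $T\mapsto T^\circ$ is tame.

**Lemma 2.5.** *(a) Joint cumulants of coordinatewise polynomials of random vectors are tame functions of the joint cumulants of those vectors.*

*(b) $\mathbf c_D(H)$ is a tame function of the tensors $\kappa(H^{a_1},\dots,H^{a_s})^\circ$ with $a_i\ge1$ and $\sum a_i\le D$. Powers are taken coordinatewise.*

*Proof of Lemma 2.5.* Part (a) is the formula of Leonov and Shiryaev (1959): a cumulant of products is the sum of products of cumulants over those partitions of the factors that connect all the products.

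For (b), fix a pattern of equalities among the indices of $\kappa_r(H)$, with distinct values $j_1,\dots,j_s$. The entry is a universal polynomial in the joint moments of $H_{j_1},\dots,H_{j_s}$. It is therefore a universal polynomial, without constant term, in the quantities $\kappa(H_{j_v}^{a_v}:v\in I)$, where $I\subseteq\{1,\dots,s\}$. Regard these as indeterminates.

Split $\{1,\dots,s\}$ in two, and set to zero every indeterminate whose $I$ meets both sides. The formal moment series then factors, so the entry vanishes. Hence every monomial contains an indeterminate meeting both sides. This holds for every split, so every monomial is connected. Finally, impose the pattern using identity matrices and sum over patterns. □

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$.

**Lemma 2.6.** *Let $f$ be continuous with polynomial growth, and let $\alpha,\sigma,\varepsilon>0$. There are polynomials $Q_1,Q_2$ such that, for all $x$,*

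$$|f(x)-Q_1(x)|\le\varepsilon e^{\alpha x^2},\qquad\Big|f(x)-\int_0^\infty Q_2(h)\phi_\sigma(h-x)\,dh\Big|\le\varepsilon e^{\alpha x^2}.$$

*Proof of Lemma 2.6.* By the Hahn–Banach and Riesz theorems, it suffices to show that a signed measure $\lambda$ with $\int e^{\alpha x^2}d|\lambda|<\infty$ vanishes if it annihilates either family. In the first case its Fourier transform is entire and has all derivatives zero at the origin.

In the second case $\lambda*\phi_\sigma$ has Gaussian decay, and its restriction to $(0,\infty)$ has all moments zero. By the first case that restriction vanishes. Since $\lambda*\phi_\sigma$ is analytic, it vanishes everywhere, and so $\lambda=0$. □

The polynomials obtained from this lemma will depend only on $(\Lambda,L_0)$. They are fixed parts of the algorithm.

### Part II: One rectified layer

Fix a hidden layer, of width $q$, and drop its index. This part uses Condition 1 only for that layer and those above it.

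Split the noise to write $H=M+\sigma G$, where $\sigma^2=1/(2\Lambda)$ and $G$ is standard Gaussian and independent of $M$. The vectors $H,M,Y$ are $C$-Lipschitz functions of a standard Gaussian vector. Their coordinates are therefore uniformly sub-Gaussian, with bounded means. With $\alpha$ small, Lemma 2.6 thus gives approximations in any fixed $L^s$, uniformly over these coordinates. The Poincaré inequality gives

$$\operatorname{Var}P(Y)\le C\sum_j\mathbb E\big[\mathbb 1\{Y_j>0\}(\partial_jP(Y))^2\big].\tag{2.5}$$

For an affine function $\ell(y)=\ell_0+\sum_{i\ge1}\ell_i(y_i-\mu_i)$, let $|\ell|$ be the Euclidean norm of its coefficients. Then $\|\ell(Y)\|_{L^4}\le C|\ell|$. We also have

$$c\le\mu_j\le C,\qquad cI\preceq\operatorname{Cov}(Y)\preceq CI,\qquad\mathbb E[\mathbb 1\{Y_j=0\}\ell(Y)^2]\ge c|\ell|^2\ \text{ if }\ell_j=0.\tag{2.6}$$

To see the lower bounds, note that the coordinates of $Y$ are independent given $M$. For each pair $i,j$, we have $|M_i|,|M_j|\le C$ with probability at least $1/2$. On this event $\mathbb E[Y_i|M]$, $\operatorname{Var}(Y_i|M)$ and $\mathbb P(Y_j=0|M)$ are all at least $c$. This gives the first two claims, and bounds the last expectation below by $c\sum_{i\ge1}\ell_i^2$. That expectation is also at least $c\ell_0^2-C\sum_{i\ge1}\ell_i^2$. A convex combination of the two bounds proves the third claim.

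For large $N$, choose by Lemma 2.6 a polynomial $g=g_N$ with $\|g'(Y_j)-e^{-NY_j}\|_{L^4}\le1/N$ for all $j$. Given $M$ and the other coordinates, $H_j$ has density at most $C$. So the conditional mean of $\mathbb 1\{Y_j>0\}e^{-2NY_j}$ is at most $C/N$. With (2.6) and Hölder's inequality, this shows that for $N\ge C$ and $\ell_j=0$,

$$\mathbb E[g'(Y_j)\ell(Y)^2]\ge c|\ell|^2,\qquad\mathbb E[\mathbb 1\{Y_j>0\}g'(Y_j)^2\ell(Y)^2]\le\frac CN|\ell|^2.\tag{2.7}$$

The constants here do not depend on $N$.

Every affine vector field on $\mathbb R^q$ can be written uniquely as $\operatorname{diag}(a)y+\chi(y)$, where $\chi_j$ does not involve $y_j$. The first part is tangent to every facet of the orthant. We call $\chi$ *transversal*, and put $|\chi|^2=\sum_j|\chi_j|^2$. The next lemma separates the two kinds of field.

**Lemma 2.7.** *(a) Every polynomial $P$ satisfies*

$$\Big|\mathbb E\sum_ja_jY_j\,\partial_jP(Y)\Big|\le C|a|\,(\operatorname{Var}P(Y))^{1/2}.$$

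*(b) Let $\chi$ be transversal with $|\chi|=1$, and let $N\ge C$. There is a polynomial $P$ of degree at most $C_N$ with*

$$\mathbb E[\chi(Y)\cdot\nabla P(Y)]\ge c,\qquad\operatorname{Var}P(Y)\le C/N,\qquad|\mathbb E\nabla^rP(Y)|\le C_N\quad(r\ge1).$$

*Proof of Lemma 2.7.* (a) We have $Y_j\partial_jP(Y)=\sigma^{-1}H_j\,\partial_{G_j}[P(Y)]$. Gaussian integration by parts turns the expectation into

$$\mathbb E\Big[P(Y)\sum_ja_j\big(M_jG_j/\sigma+G_j^2-1\big)\Big].$$

Given $M$, the summands are independent and centered. Their sum thus has mean zero and variance at most $C|a|^2$.

(b) Put $g_j(y)=g(y_j)-\mathbb Eg(Y_j)$ and $P=\sum_jg_j\chi_j$. Let $\chi_{ji}$ be the coefficient of $y_i$ in $\chi_j$. Then

$$\partial_iP=g'(y_i)\chi_i+R_i,\qquad R_i=\sum_j\chi_{ji}\,g_j.$$

Each $R_i$ is centered, so (2.5) and (2.7) with $\ell=1$ give $\sum_i\mathbb ER_i^2\le C/N$. Now (2.7) gives $\mathbb E[\chi\cdot\nabla P]\ge c-C/\sqrt N$. Together with (2.5), it also gives $\operatorname{Var}P\le C/N$.

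The $j$th summand of $P$ contributes $\mathbb E[g^{(r)}(Y_j)\chi_j(Y)]$ to the entry $(j,\dots,j)$ of $\mathbb E\nabla^rP$. For $r\ge2$ it also contributes $\chi_{ji}\mathbb Eg^{(r-1)}(Y_j)$ to the permutations of $(j,\dots,j,i)$. No entry receives more than two contributions, and the last bound follows. □

The same polynomial expresses the covariance through higher cumulants. Let $K_r$ be the matrix with entries $\kappa(Y_j,\dots,Y_j,Y_i)$, where $j$ is the row index and $Y_j$ appears $r$ times. Let

$$\alpha_r=\operatorname{diag}\left(\frac{\mathbb Eg^{(r)}(Y_j)}{r!\,\mathbb Eg'(Y_j)}\right).$$

**Lemma 2.8.** *For $N\ge C$,*

$$\Big\|\operatorname{Cov}(Y)+\sum_{r=2}^{\deg g}\alpha_rK_r\Big\|\le C/\sqrt N.\tag{2.8}$$

*Consequently there is a constant $D_0$ such that, for all $v$,*

$$\sum_{r=3}^{D_0}|\kappa_r(Y)(v,\cdot,\dots,\cdot)|^2\ge c|v|^2.\tag{2.9}$$

*Proof of Lemma 2.8.* By (2.1) and (2.3), the matrix in (2.8) equals $\operatorname{diag}(\mathbb Eg'(Y_j))^{-1}\operatorname{Cov}(g(Y),Y)$. By (2.7), $\mathbb Eg'(Y_j)\ge c$. By (2.5) and (2.7), $\operatorname{Cov}(g(Y))\preceq(C/N)I$. Cauchy–Schwarz now proves (2.8).

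Take $N$ to be a large constant. Then (2.6) and (2.8) give $|v|\le C\sum_r|K_rv|$. The entries of $K_rv$ are among those of $\kappa_{r+1}(Y)(v,\cdot,\dots,\cdot)$, which proves (2.9). □

We next undo the rectifier, in both norms.

**Lemma 2.9.** *For every $D'$ and $\varepsilon>0$ there are $D''$ and $\delta>0$, free of the dimension, with the following properties.*

*(a) From $\mathbf c_{D''}(Y)$, known with $\diamond$-error $\delta$, one can compute $\mathbf c_{D'}(H)$ with $\diamond$-error $\varepsilon$ in polynomial time.*

*(b) Let the law of $M$ move along a curve whose score has $L^2$ norm at most $C$, with $\sigma$ fixed. If $|\dot{\mathbf c}_{D''}(Y)|\le\delta$, then $|\dot{\mathbf c}_{D'}(H)|\le\varepsilon$.*

*Proof of Lemma 2.9.* Put $h_a(m)=\mathbb E(m+\sigma G_1)^a$ for $a\le D'$. For a polynomial $w$, the function $\bar w(m)=\mathbb Ew(\varphi(m+\sigma G_1))$ has derivative $\int_0^\infty w'(h)\phi_\sigma(h-m)\,dh$.

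Apply Lemma 2.6 to $h_a'$, and match the values at zero. For any $\varepsilon'\in(0,1)$, this gives polynomials $w_a$ such that $e_a=\bar w_a-h_a$ satisfies

$$\|e_a(M_j)\|_{L^{2D'}}+\|e_a'(M_j)\|_{L^{2D'}}\le\varepsilon'\quad\text{for all }j.$$

In an entry with distinct indices, conditional independence lets us replace $H_j^a$ by $h_a(M_j)$, and $w_a(Y_j)$ by $\bar w_a(M_j)$. Therefore

$$\kappa(H^{a_1},\dots,H^{a_s})^\circ=\kappa(w_{a_1}(Y),\dots,w_{a_s}(Y))^\circ-T^\circ.$$

Here $T$ is a sum of $2^s-1$ cumulants with arguments $h_{a_i}(M)$ or $e_{a_i}(M)$, each having at least one argument of the second kind.

Lemma 2.3 gives $\|T\|_\diamond\le C_{D'}\varepsilon'$; for $s=1$ this is immediate. In case (b), formulas (2.4) and (2.1) and the first bound of Lemma 2.3 give $|\dot T|\le C_{D'}\varepsilon'$.

By Lemma 2.5(a), the first tensor on the right is a tame function of $\mathbf c_{D''}(Y)$ for some $D''$. By Lemma 2.5(b), $\mathbf c_{D'}(H)$ is a tame function of the tensors on the left, and this function does not depend on $\varepsilon'$. All arguments are $\diamond$-bounded, by Lemma 2.3 and the moment bounds. Choose $\varepsilon'$ first and then $\delta$. □

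### Part III: The greedy step

In this part we rescale the hidden units so that every $\mu_l$ equals the all-ones vector $\mathbf 1$. By (2.6) the network remains regular, with a larger constant. Set $p_{L+1}=0$.

**Lemma 2.10.** *For every $D'$ and $\varepsilon>0$ there are $D$ and $\delta>0$, free of the dimension, with the following property. Given $\mathbf c_D(H_l)$ with $\diamond$-error $\delta$, one can find $p_{l+1}$ exactly and $\nu_l,\Sigma_l$ with $\diamond$-error $\varepsilon$. If $l<L$, one can also find $B_{l+1}$ and $\mathbf c_{D'}(H_{l+1})$ with $\diamond$-error $\varepsilon$, up to one permutation of the units of layer $l+1$. The time is $p^{C_{D',\varepsilon}}\log(1/\beta)$ for failure probability $\beta$.*

*Proof of Lemma 2.10.* Write $W=H_l=\nu+B(Y-\mathbf 1)+F$, with $\Sigma=\Sigma_l$ and $q=p_{l+1}$. We may symmetrize the input tensors. The first cumulant gives $\nu$.

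**Step 1: Removing the noise.** Flatten each of $\kappa_3(W),\dots,\kappa_{D_0}(W)$ along its first mode, and concatenate the results into a matrix $\mathcal K$. For $r\ge3$ we have $\kappa_r(W)=B^{\otimes r}\kappa_r(Y)$. By (2.9), $\mathcal K$ has column space $\operatorname{col}(B)$, and its nonzero singular values are at least $c$.

We know $\mathcal K$ within $C\delta$ in operator norm. Thresholding its singular values gives $q$ and a projector $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le C\delta$. Since $\Pi\kappa_2(W)=\Pi\Sigma$, the formula

$$\Sigma_{jj}=(\Pi\kappa_2(W))_{jj}/\Pi_{jj}$$

gives $\Sigma$ within $C\delta$. If $q=0$, stop.

Let the columns of $O$ be an orthonormal basis of $\ker\hat\Pi$. Define

$$U=(O^TB)^{-1},\qquad Z=U^{-1}(Y-\mathbf 1).$$

Then $U$ has singular values in $[c,C]$, and $\|B-OU^{-1}\|\le C\delta$. Subtracting $\Sigma$ from the covariance and applying $O^T$ to each mode gives $\mathbf c_D(Z)$ with $\diamond$-error $C_D\delta$, since $\kappa_1(Z)=0$.

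Let $u_j^T$ be the rows of $U$, and $b_j$ the columns of $U^{-1}$. Thus $Y_j=1+u_j\cdot Z$.

**Step 2: Finding the tangent fields.** Identify the field $\xi(z)=Az+v$ with the pair $(A,v)$, under the Euclidean norm. In these coordinates the tangent fields form the $q$-dimensional space

$$\mathcal T=\{(U^{-1}\operatorname{diag}(a)U,\ U^{-1}a):a\in\mathbb R^q\}.$$

It has the basis $\xi^j=(b_ju_j^T,b_j)$, and $c|a|\le|\sum a_j\xi^j|\le C|a|$.

Fix a large $N$, and let $D_1$ be the degree bound in Lemma 2.7(b). To a list $\mathbf T=(T_1,\dots,T_{D_1})$ of symmetric tensors associate $P(Z)=\sum_r\langle T_r,{:}Z^r{:}\rangle$. Define a symmetric operator $\Gamma$ and a linear map $R$ by

$$
\begin{aligned}
\langle\mathbf T,\Gamma\mathbf T\rangle&=\operatorname{Var}P(Z),\\
\langle\mathbf T,R\xi\rangle&=\mathbb E[\xi(Z)\cdot\nabla P(Z)]
=T_1\cdot v+\sum_{r\ge2}r\,\langle T_r,(A\otimes I\otimes\dots\otimes I)\kappa_r(Z)\rangle .
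\end{aligned}
$$

The last equality follows from (2.1). By this formula and (2.2), both operators have norm at most $C_N$, and we know them within $C_{N,D}\delta$ in operator norm.

For $\tau>0$, consider the regularized Fisher information

$$\mathcal I(\xi)=\langle R\xi,(\Gamma+\tau I)^{-1}R\xi\rangle=\sup_{\mathbf T\ne0}\frac{(\mathbb E[\xi\cdot\nabla P])^2}{\operatorname{Var}P+\tau|\mathbf T|^2}.$$

By (2.3), the polynomials in Lemma 2.7(b), after centering, have $|\mathbf T|\le C_N$. Choose $\tau$ so that $\tau|\mathbf T|^2\le1/N$ for all of them. Since $\mathcal I^{1/2}$ is a seminorm, Lemma 2.7 yields

$$\mathcal I(\xi)\le C|\xi|^2\ \text{ on }\mathcal T,\qquad\mathcal I(\xi)^{1/2}\ge c\sqrt N\operatorname{dist}(\xi,\mathcal T)-C|\xi|\ \text{ for all }\xi.$$

For small $\delta$, the estimated quadratic form is within $1$ of $\mathcal I$ in operator norm. Let $\hat{\mathcal T}$ be the span of its $q$ lowest eigenvectors. By the min–max principle, $\mathcal I\le C$ on the unit sphere of $\hat{\mathcal T}$. The two spaces have equal dimension, so their orthogonal projectors satisfy

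$$\|P_{\hat{\mathcal T}}-P_{\mathcal T}\|\le\eta:=C/\sqrt N.$$

**Step 3: Separating the units.** We use random contractions under spectral constraints, an idea from tensor decomposition (Ma et al., 2016; Schramm and Steurer, 2017).

For a linear map $Q$ on the space of fields, let $Q_i$ be the matrix part of the image of the $i$th standard basis vector. The map $Q=P_{\mathcal T}$ satisfies

$$\sum_iQ_iQ_i^T\preceq CI,\qquad\sum_iQ_i^TQ_i\preceq CI.\tag{2.10}$$

Indeed, $\sum_i|Q_i^Tx|^2$ is the squared Hilbert–Schmidt norm of $(A,v)\mapsto A^Tx$ on $\mathcal T$. In the basis $\xi^j$ it is at most $C\sum_j|u_j|^2(b_j\cdot x)^2\le C|x|^2$. The other bound is symmetric.

By semidefinite programming, find $Q$ that satisfies (2.10) with the constant doubled, and has $\|Q-P_{\hat{\mathcal T}}\|\le2\eta$. This program is feasible with constant slack.

For $q\times q$ matrices obeying (2.10) with constant $C_1$, and independent standard Gaussians $z_i$, we have $\mathbb E\|\sum z_iQ_i\|\le(2C_1\log 2q)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Draw a random field $\zeta\sim\mathcal N(0,s^2I)$ with $s^2=\eta^2/\log 2q$. Then the symmetric set

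$$\mathcal C=\{\xi:\text{the matrix part of }Q\xi\text{ has operator norm at most }C\eta\}$$

has probability at least $1/2$. Shifting the Gaussian density and using symmetry,

$$\mathbb P(\zeta\in\xi^j+\mathcal C)\ge\tfrac12e^{-|\xi^j|^2/(2s^2)}\ge\tfrac12(2q)^{-C/\eta^2}.$$

With polynomially many draws, this event occurs for every $j$, except with probability $\beta$. When it occurs, the matrix part of $Q\zeta$ is within $C\eta$ of $b_ju_j^T$ in operator norm. Its leading unit singular vectors $x,y$ then satisfy

$$\Big|xy^T-\frac{b_ju_j^T}{|b_j||u_j|}\Big|\le C\eta.$$

Keep a draw if there is $v$, with $|v|\le C$, such that $(xy^T,v)$ is within $C\eta$ of $\hat{\mathcal T}$. The draws just described pass this test.

Conversely, any retained field is within $C\eta$ of some $\sum a_j\xi^j$ with $|a|\ge c$. So $\operatorname{diag}(a)$ is within $C\eta$, in Euclidean norm, of a matrix of rank one. By the Eckart–Young theorem, $a$ is within $C\eta$ of a vector with a single nonzero entry $a_j$. Hence $y$ and $x\cdot v$ are within $C\eta$ of $a_j(x\cdot b_j)u_j$ and $a_j(x\cdot b_j)$, respectively. Since $|y|=1$, the vector $y/(x\cdot v)$ is within $C\eta$ of $u_j$.

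The $u_j$ are at mutual distance at least $c$. Clustering the retained vectors therefore gives exactly one $C\eta$-approximation to each row of $U$.

**Step 4: From rows to operator norm.** The row errors could add up to $C\eta\sqrt q$ in operator norm. Lemma 2.8 removes this loss.

First find, by semidefinite programming, a matrix $\tilde U$ with $\|\tilde U\|\le C$ whose rows are within $C\eta$ of those just found. The matrix $U$ is feasible with slack.

Let $U^{\odot r}$ have rows $u_j^{\otimes r}$. For $r\ge2$,

$$\|\tilde U^{\odot r}-U^{\odot r}\|\le C_r\eta.\tag{2.11}$$

To prove this, telescope the difference. Up to the order of modes, each term has rows $x_j\otimes y_j$, where the $x_j$ are the rows of $U$ or $\tilde U$ and $|y_j|\le C_r\eta$. Its Gram matrix is the entrywise product of two Gram matrices. By Schur's inequality, that product has norm at most $C\max_j|y_j|^2$.

Now apply (2.8) with a second parameter $N'$, and multiply on the right by $U^{-T}\kappa_2(Z)^{-1}$. Viewing $\kappa_{r+1}(Z)$ as a $q^r\times q$ matrix, we get

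$$\Big\|U+\sum_{r\ge2}\alpha_r\,U^{\odot r}\,\kappa_{r+1}(Z)\,\kappa_2(Z)^{-1}\Big\|\le C/\sqrt{N'}.$$

Evaluate the sum using $\tilde U$ and the estimated cumulants. The entries of $\alpha_r$ are ratios of fixed polynomials in the numbers $\langle\kappa_k(Z),u_j^{\otimes k}\rangle$, with denominators at least $c$. By (2.11), the negative of the evaluated sum estimates $U$ with operator-norm error

$$C/\sqrt{N'}+C_{N'}\eta+C_{N',D}\,\delta.$$

**Step 5: Passing to the next layer.** From $U$ we estimate $B$ by $OU^{-1}$. We also have $\kappa_1(Y)=\mathbf 1$, and $\kappa_r(Y)=U^{\otimes r}\kappa_r(Z)$ for $r\ge2$. Lemma 2.9(a) then gives $\mathbf c_{D'}(H_{l+1})$.

The constants are chosen in the following order. Lemma 2.9 fixes $D''$ and the accuracy required of $U$. We then choose $N'$, then $N$, then $\tau$ and $D$, and finally $\delta$. □

Apply Lemma 2.10 for $l=0,1,\dots$ until it returns width zero, choosing orders and tolerances backwards from $l=L_0$. Then rescale the hidden units by the estimated $\Sigma_l^{-1/2}$. For any constant $\rho>0$, this gives in polynomial time the architecture and an estimate with

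$$\|\theta^{(0)}-\theta\|_\diamond\le\rho.\tag{2.12}$$

### Part IV: The joint step

Return to the normalization $\Sigma_l=I$. Let $\Phi(\theta)=\mathbf c_D(X)$, and let $J(\theta)$ be its derivative, as a map between Euclidean spaces.

We need the score along a curve of regular networks, on which the diagonal matrices $\Sigma_l$ may also vary. It is $S=\sum_lS_l$, where

$$
\begin{aligned}
S_l={}&F_l^T\Sigma_l^{-1}\big[\dot\nu_l-B_{l+1}\dot\mu_{l+1}+\dot B_{l+1}(Y_{l+1}-\mu_{l+1})\big]\\
&+\tfrac12\big[F_l^T\Sigma_l^{-1}\dot\Sigma_l\Sigma_l^{-1}F_l-\operatorname{Tr}(\Sigma_l^{-1}\dot\Sigma_l)\big].
\end{aligned}\tag{2.13}
$$

Terms with index $L+1$ are absent. Since $\dot\mu_l=\operatorname{Cov}(Y_l,\sum_{i\ge l}S_i)$, we have $|\dot\mu_l|\le C\|\sum_{i\ge l}S_i\|_{L^2}$. Induction from the top layer shows that every $\|S_l\|_{L^2}$ and $|\dot\mu_l|$ is at most $C$ times the Euclidean speed of the curve. The same argument bounds the score of $M$ in Part II, with $\Sigma_l-\sigma^2I$ in place of $\Sigma_l$.

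**Lemma 2.11.** *There is a constant $D$ such that $|J(\theta)\Delta|\ge c|\Delta|$ for every regular $\theta$ and every $\Delta$.*

*Proof of Lemma 2.11.* Consider a curve of speed at most $C$. We first prove the following claim for $l<L$.

*For every $D'$ and $\varepsilon$ there are $D$ and $\delta$ such that, if $|\dot{\mathbf c}_D(H_l)|\le\delta$, then after rescaling layer $l+1$ by $e^{tA}$, for some diagonal $A$ with $|A|\le C$,*

$$|\dot\nu_l|,\quad|\dot\Sigma_l|,\quad|\dot B_{l+1}|,\quad|\dot{\mathbf c}_{D'}(H_{l+1})|\ \le\ \varepsilon.$$

Write $W=H_l=\nu+B(Y-\mu)+F$. The bound on $\dot\nu$ is immediate. For $r\ge3$, applying $\Pi$ to the first mode of $\dot\kappa_r(W)$ leaves only

$$(\Pi\dot B\otimes B\otimes\dots\otimes B)\,\kappa_r(Y).$$

Applying (2.9) to each row of $\Pi\dot B$ gives $|\Pi\dot B|\le C\delta$. Next,

$$\Pi\dot\kappa_2(W)=\Pi\dot\Sigma+\Pi\dot B\operatorname{Cov}(Y)B^T,\qquad|\Pi\dot\Sigma|^2=\sum_j\Pi_{jj}\dot\Sigma_{jj}^2,$$

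so $|\dot\Sigma|\le C\delta$.

Let $B^+$ be the pseudoinverse of $B$ at $t=0$, and put $Z_t=B^+B(t)(Y-\mu(t))$. The bounds above give $|\dot{\mathbf c}_D(Z_t)|\le C_D\delta$. For a polynomial $P$ of degree at most $D$, differentiate $\mathbb EP(\mu(0)+Z_t)$ in two ways:

$$\sum_{r\ge1}\frac1{r!}\langle\dot\kappa_r(Z_t),\mathbb E\nabla^rP(Y)\rangle=\mathbb E[\xi(Y)\cdot\nabla P(Y)]+\operatorname{Cov}(P(Y),S),$$

where $\xi(y)=B^+\dot B(y-\mu)-\dot\mu$.

Decompose $\xi(y)=Ay+\chi(y)$, with $A$ diagonal and $\chi$ transversal. Then $|A|\le C$. If $\chi\ne0$, take $P$ from Lemma 2.7(b) for $\chi/|\chi|$. Lemma 2.7(a) and the bound on the score give

$$|\chi|\le C/\sqrt N+C_{N,D}\,\delta.$$

Rescale layer $l+1$ by $e^{tA}$. This leaves $W$ and $Z_t$ unchanged, and keeps the speed at most $C$. It replaces $\dot B$ by $\dot B-BA$ and $\dot\mu$ by $\dot\mu+A\mu$, so it replaces $\xi$ by $\chi$. On the new curve,

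$$|\dot B|+|\dot\mu|\le C(|\chi|+\delta).$$

For $r\ge2$ we have $\kappa_r(Z_t)=(B^+B(t))^{\otimes r}\kappa_r(Y)$. Differentiating and using Lemma 2.3, we obtain for $D''\le D$

$$|\dot{\mathbf c}_{D''}(Y)|\le C_{D''}|\chi|+C_D\delta.$$

Lemma 2.9(b) now proves the claim, on choosing $D''$, $N$, $D$ and $\delta$ in that order.

Take $|\Delta|=1$ and the curve $\theta+t\Delta$, with all $\Sigma_l=I$. Suppose $|J(\theta)\Delta|\le\delta$. Apply the claim for $l=0,\dots,L-1$, choosing orders and tolerances backwards. Later rescalings do not affect quantities already bounded. At the top layer, $\nu_L$ and $\Sigma_L$ are the first two cumulants.

For large $D$ and small $\delta$, we obtain rescalings $A_1,\dots,A_L$ after which the whole curve has speed at most $C\varepsilon$. On that curve $\dot\Sigma_l=2A_l$, so $|A_l|\le C\varepsilon$. Undoing the rescalings gives $|\Delta|\le C\varepsilon$, with $C$ independent of $\varepsilon$. This is false for a small constant $\varepsilon$. Hence $|J(\theta)\Delta|>\delta$. □

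**Lemma 2.12.** *For fixed $D$, we have $\|J(\theta)\|\le C_D$ on regular networks. For every $\varepsilon>0$ there is $\rho>0$, free of the dimension, such that regular $\theta,\theta'$ with $\|\theta-\theta'\|_\diamond\le\rho$ satisfy $\|J(\theta)-J(\theta')\|\le\varepsilon$.*

*Proof of Lemma 2.12.* In this proof, continuity means uniform continuity with a modulus free of the dimension. We first show that the joint cumulants of all $H_l,Y_l,F_l$, of any fixed order, are bounded and continuous in $\theta$ for the norm $\|\cdot\|_\diamond$.

Boundedness follows from Lemma 2.3. For continuity, adjoin the vectors one at a time, starting from the top layer. Adjoining $F_l$ and $H_l$ is a Lipschitz operation on $\theta$ and the earlier cumulants.

To adjoin $Y_l$, approximate $\varphi'$ by a continuous ramp, apply Lemma 2.6, and integrate. The coordinates of $H_l$ have bounded densities. We therefore get a polynomial $P$ for which $\varphi-P$ and $\varphi'-P'$ are as small as we wish in any fixed $L^s$, uniformly over these coordinates. By Lemma 2.3, replacing $Y_l$ by $P(H_l)$ changes the joint cumulants by a uniformly small amount. After the replacement they are tame functions of the earlier cumulants, by Lemma 2.5(a). Continuity passes to uniform limits, which completes the induction.

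With $\Sigma_l=I$, the score (2.13) reads

$$S=\sum_l\Big\{F_l\cdot(\dot\nu_l-B_{l+1}\dot\mu_{l+1})+\langle\dot B_{l+1},{:}F_l\,Y_{l+1}{:}\rangle\Big\}.$$

For $V=X$ or $V=Y_i$, we have $\dot\kappa_r(V)=\mathbb E[{:}V^r{:}\,S]$. By (2.2), this is a sum of a bounded number of Kronecker products of flattened cumulants, applied to $\dot B_{l+1}$ and $\dot\nu_l-B_{l+1}\dot\mu_{l+1}$. These operators are bounded and continuous in operator norm.

Only the terms with $l\ge i$ contribute to $\dot\mu_i$. By induction from the top, each linear map $\Delta\mapsto\dot\mu_i$ is bounded and continuous in $\theta$. Taking $V=X$ proves the lemma. □

We can now finish. Take $D$ from Lemma 2.11, and call its lower bound $c_0$. Choose $\rho$ small, and obtain $\theta^{(0)}$ as in (2.12). The convex set

$$\mathcal B=\{\theta':\|\theta'-\theta^{(0)}\|_\diamond\le\rho\}$$

contains $\theta$, and its members are regular with constant $2\Lambda$. By Lemma 2.12, we may assume that $J$ varies by at most $c_0/8$ on $\mathcal B$. Euclidean projection onto $\mathcal B$ amounts to clipping entries and singular values of $\theta'-\theta^{(0)}$.

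For a given parameter, $\Phi$ and $J$ can be estimated in polynomial time by simulating the network. Their entries are polynomials in the parameters and in moments of bounded order, and we estimate these moments by medians of means. The centering vectors $\mu_l$ are estimated from the top down. An error in one of them only perturbs $\nu_{l-1}$, and Lemma 2.12 controls its effect.

Compute $\hat J$ with $\|\hat J-J(\theta^{(0)})\|\le c_0/8$. Its smallest singular value is at least $3c_0/4$. Iterate

$$\theta^{(k+1)}=\operatorname{Proj}_{\mathcal B}\Big(\theta^{(k)}+\hat J^+\big(\hat{\mathbf c}-\hat\Phi(\theta^{(k)})\big)\Big),$$

where $\hat\Phi$ has Euclidean simulation error at most $\varepsilon'$.

We have $\Phi(\theta^{(k)})-\Phi(\theta)=\bar J(\theta^{(k)}-\theta)$, where $\bar J$ is an average of $J$ over a segment in $\mathcal B$. Also

$$\|I-\hat J^+\bar J\|=\|\hat J^+(\hat J-\bar J)\|\le1/3.$$

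The projection does not increase Euclidean distances, so

$$|\theta^{(k+1)}-\theta|\le\tfrac13|\theta^{(k)}-\theta|+C\big(|\hat{\mathbf c}-\Phi(\theta)|+\varepsilon'\big).$$

The initial error is at most $C\sqrt p$. Taking $\varepsilon'=c\varepsilon$ and $C\log(p/\varepsilon)$ iterations proves Theorem 2.1, with $D$ the larger of the orders used in the greedy and joint steps. □

*Proof of Theorem 2.2.* Estimate the moments of $X$ of order at most $\max(D,D_0)$ by medians of means. With probability at least $1-\beta/2$, the resulting cumulants have Euclidean error at most

$$e=(p/\gamma)^C\sqrt{\log(1/\beta)/n}.$$

Below, the exponent in $e$ may increase from line to line. The choice of $n$ makes all these errors smaller than $\varepsilon$ times any required fixed power of $\gamma/p$. The first cumulant gives $\nu_0$.

*The precision matrix.* By (2.9), the matrix $\mathcal K$ formed from $X$ has column space $\operatorname{col}(B_1)$, and its nonzero singular values are at least $c\gamma^{D_0}$. This gives $p_1$ exactly, and the projector $\Pi$ onto $\operatorname{col}(B_1)^\perp$ within $e$.

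Since $\Pi\kappa_2(X)=\Pi\Sigma_x$, we have $\Pi\kappa_2(X)\Omega_x=\Pi$. Estimate column $j$ of $\Omega_x$ by least squares in the estimated version of this system, over all supports of size at most $d$ that contain $j$.

The difference $x$ between a candidate and the true column has at most $2d-1$ nonzero entries. By Condition 2,

$$|\Pi\Sigma_xx|=\operatorname{dist}(\Sigma_xx,\operatorname{col}B_1)\ge\gamma|x|.$$

The estimated matrix obeys this bound with $\gamma/2$. The true column has residual at most $e$, and hence so does the minimizer. After symmetrizing, we have $\Omega_x$ and $\Sigma_x$ within $e$.

*Reduction to a regular network.* We now know $\kappa_2(X)-\Sigma_x=B_1\operatorname{Cov}(Y_1)B_1^T$ within $e$. Its nonzero eigenvalues are at least $c\gamma^2$. Take the leading $p_1$ eigenvectors of the estimate. Divide them by the square roots of their eigenvalues to form $O$, and multiply them by the same numbers to form $\tilde O$. By (2.6), the square matrix $O^TB_1$ has singular values in $[c,C]$. Also $|B_1-\tilde OO^TB_1|\le e$.

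Consider the network with the same hidden layers and the output

$$X'=\begin{pmatrix}O^TB_1\\O^TB_1\end{pmatrix}(Y_1-\mu_1)+\mathcal N(0,I_{2p_1}).$$

Its output projector has diagonal entries $1/2$. So it is regular, with a constant depending only on $(\Lambda,L_0)$. Its cumulants are explicit functions of $O$, $\Sigma_x$ and the cumulants of $X$, and we know them within $e$.

Theorem 2.1 holds for every sufficiently accurate input, so the dependence of $O$ on the data causes no difficulty. Apply it with accuracy $e$ and failure probability $\beta/2$. It gives the architecture, the hidden parameters and $O^TB_1$ within $e$. Multiplying by $\tilde O$ gives $B_1$.

*Total variation and the graph.* The bound on $\dot\mu_l$ following (2.13) shows that the fitted centering vectors are also within $e$ of the true ones. The Kullback–Leibler divergence between the two joint laws of $(H_L,\dots,H_0)$ is a sum of expected divergences between Gaussian conditional laws. It is therefore at most $(p/\gamma)^Ce^2$. Pinsker's inequality and marginalization give the total variation bound. The statement on thresholding follows from the entrywise error of $\hat\Omega_x$. □

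## References

Allen-Zhu, Z. and Li, Y. (2021). Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. arXiv:2106.02619.

Anonymous (n.d.). Untitled manuscript on penalized variational estimation of nonlinear Gaussian belief networks with sparse output precision.

Arora, S., Bhaskara, A., Ge, R., and Ma, T. (2014). Provable bounds for learning some deep representations. In *ICML*.

Arora, S., Ge, R., Moitra, A., and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. In *NIPS*.

Bengio, Y., Lamblin, P., Popovici, D., and Larochelle, H. (2007). Greedy layer-wise training of deep networks. In *NIPS 19*, pages 153–160.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40:1935–1967.

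Chen, S., Li, J., and Li, Y. (2022). Learning (very) simple generative models is hard. arXiv:2205.16003.

Frey, B. J. and Hinton, G. E. (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.*, 11:193–213.

Ge, R. and Zou, J. (2015). Intersecting faces: Non-negative matrix factorization with new guarantees. In *ICML*.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Hinton, G. E. and Ghahramani, Z. (1997). Generative models for discovering sparse distributed representations. *Phil. Trans. R. Soc. B*, 352:1177–1190.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

Lee, S. and Gu, Y. (2025). Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers. arXiv:2501.01414.

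Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 4:319–329.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57:995–1026.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206. Springer.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. In *COLT*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230.

Wu, S., Dimakis, A. G., and Sanghavi, S. (2019). Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812.
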